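# How Well Can a Minimum Volume Simplex Identify the Endmembers When There Is Gaussian Noise but No Pure Pixel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, the minimum volume enclosing simplex (MVES) can recover the endmembers of a hyperspectral scene from pixels that mix two endmembers each. We determine what becomes of this result under white Gaussian noise of known variance $\sigma^2$, for a fixed number of well-conditioned endmembers and an unknown abundance distribution. We study the smallest simplex that explains the $L$ pixels up to sampling error. It is consistent at every noise level whenever the noiseless MVES of the abundance support is unique and correct.

Suppose further that every ordered pair of endmembers has a fixed share of two-endmember pixels, which meet the noiseless dominance condition and are bounded away from being pure. Let at most a fraction $\eta$ of the pixels mix three or more endmembers. For bounded $\sigma$ and large $L$, we find the minimax error up to constants as a function of $\sigma$, $L$ and $\eta$. The same criterion attains it without knowing $\eta$. The error has order $\sigma/\sqrt L$ exactly when $\eta=O(L^{-1/2})$, and order $(\log\log L/\log L)^2$ for fixed $\sigma$ and $\eta>0$. Pure pixels cannot replace the two-endmember pixels: under the pure-pixel assumption, the worst-case error at fixed $\sigma$ is logarithmic even if $\eta=0$. The results concern the criterion, for which we give no efficient algorithm.

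**Index Terms**— Hyperspectral unmixing, minimum volume enclosing simplex, noise, minimax rate, convex geometry

## 1. Introduction

Blind hyperspectral unmixing seeks the spectra of the materials in a scene, called endmembers, from pixels that are unknown mixtures of them. Craig's criterion [1] takes the vertices of the smallest simplex enclosing the pixels. Ma, Lin, Li and Chi [2] showed that it is exact in the noiseless case when suitable two-endmember pixels are present, even if no pixel is pure. More general scattering conditions appear in [3, 4]. The noisy case was left open in [2].

Under Gaussian noise the enclosing simplex grows without bound as pixels are added, so the criterion must be modified. Existing guarantees without pure pixels are mainly of two kinds.

The first kind requires the noise in every pixel to be below a small threshold [5, 6]. In particular, Barbarino, Gillis and Saha [5] prove robustness of volume minimization under a scattering condition. These error bounds do not vanish as the image grows.

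The second kind prescribes the abundance distribution, taking it to be uniform or Dirichlet [7–10]. Relatedly, the convex support of a uniform distribution can be estimated through Gaussian noise at the rate $\log\log L/\sqrt{\log L}$ [11].

This leaves the following question.

> *If the noise level stays fixed and the abundance distribution is unknown, does volume minimization still find the endmembers? How accurately can any method find them, and which pixels decide the accuracy?*

We answer it for a fixed number of endmembers and white Gaussian noise. For two-mixture scenes we obtain matching upper and lower bounds. The upper bound extends to boundary pixels with more endmembers.

The closest statistical result is that of Carpentier, Delattre, Roquain and Verzelen [12]. They estimate the smallest of $L$ scalar Gaussian means when a fraction $\eta$ of the means exceed it. One branch of our rate has the same form as theirs, and our use of Chebyshev polynomials and moment matching follows their approach. A scalar analysis cannot give our result, however. Along the normal of any facet, a constant fraction of the pixels lie off the facet, so that analysis gives a logarithmic rate even for $\eta=0$. We remove these pixels with a nonnegative polynomial weight, in the spirit of the vanishing polynomials of [13]. The weight depends on the true endmembers but is needed only in the proof.

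We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. The convex hull of the columns of $B$ is $T_B$, and $T_e$ is the unit simplex in $\mathbb R^N$. The distribution $\mathcal N(0,\sigma^2I)$ is denoted by $\Phi_\sigma$, and $*$ is convolution.

## 2. Problem Statement and Background

There are $N\ge3$ endmembers. We work in their affine hull; additional bands are discussed in Section 6. The pixels are

$$x_n=As_n+\sigma w_n\in\mathbb R^{N-1},\qquad n=1,\dots,L. \tag{1}$$

The columns $a_1,\dots,a_N$ of $A$ are affinely independent. The abundances $s_n$ are i.i.d. from an unknown distribution $G$ on $T_e$. The $w_n$ are standard Gaussian, independent of each other and of the abundances. Let $\mu$ be the law of $As_n$, so that each pixel has law $\mu*\Phi_\sigma$.

Let $s_i(x)$ be the barycentric coordinates of $x\in\mathbb R^{N-1}$ with respect to $A$. For uniform bounds we use the compact class

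$$\mathcal A_\Lambda=\{A:\ \|a_i\|\le\Lambda,\ \|\nabla s_i\|\le\Lambda\ \text{ for all } i\},$$

where $\Lambda\ge1$ is large enough that $\mathcal A_{\Lambda/2}\neq\emptyset$. The error $\operatorname{err}(A,B)$ is the minimum of $\max_i\|a_i-b_i\|$ over orderings of the columns of $B$.

We need the following noiseless result.

**Fact 1** ([2], Theorems 1 and 2; proved in [3]). *If a polytope $\mathcal K\subseteq T_e$ contains $\{s\in T_e:\|s\|\le\gamma\}$ for some $\gamma>1/\sqrt{N-1}$, then $T_e$ is its unique MVES. The hypothesis holds for*

$$\mathcal K_\alpha=\operatorname{conv}\{\alpha e_i+(1-\alpha)e_j:\ i\ne j\}$$

*whenever $\max\{1/2,\,2/N\}<\alpha\le1$.*

For probability measures on $\mathbb R^{N-1}$, let

$$\Delta(P,Q)=\sup_U|P(U)-Q(U)|,$$

where $U$ ranges over intersections of at most $N-1$ closed half-spaces. Let $\hat P$ be the empirical distribution of the pixels. Our criterion is

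$$\begin{aligned}\min_{B,\,H}\quad&\operatorname{vol}(T_B)\\ \text{s.t.}\quad&H\text{ is a probability measure on }T_B,\\ &\Delta(\hat P,\,H*\Phi_\sigma)\le\tau .\end{aligned}\tag{2}$$

For $\sigma=\tau=0$ this is the usual MVES problem. Minimizing a functional over such a confidence set is an idea of Donoho [14].

The sets $U$ have finite Vapnik–Chervonenkis dimension. The standard expectation bound for such classes and the bounded difference inequality [15] give the following.

**Fact 2.** *There is a constant $\kappa_N$, depending only on $N$, such that for every $\kappa>\kappa_N$,*

$$\mathbb P\big\{\Delta(\hat P,\mu*\Phi_\sigma)\le\kappa/\sqrt L\big\}\ge1-e^{-2(\kappa-\kappa_N)^2}.$$

## 3. The Main Results

The first result says that (2) has the same limit as the noiseless criterion.

**Theorem 1.** *Fix $A$, $\sigma>0$, and $G$ whose support has affine dimension $N-1$. Let $\tau\to0$ and $\sqrt L\,\tau\to\infty$. With probability tending to one, (2) has a solution. The largest distance from a solution to the set of MVESs of $\operatorname{supp}\mu$ tends to zero in probability.*

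Thus (2) is consistent if $T_e$ is the unique MVES of $\operatorname{supp}G$, and inconsistent if $T_e$ is not an MVES of it. To obtain rates, we use a statistical version of the two-mixture assumption of [2].

**Assumption 1.** Let $\alpha>\max\{1/2,2/N\}$, $0<\beta\le1-\alpha$, $\pi>0$ and $0\le\eta\le1$.

1. For every ordered pair $i\neq j$, we have $G\{te_i+(1-t)e_j:\ \alpha\le t\le1-\beta\}\ge\pi$.
2. The probability that $s$ has three or more nonzero entries is at most $\eta$.

Nothing else is assumed about $G$. For $\epsilon>0$ define

$$\ell=\log\Big(e+\frac{\eta^2}{\epsilon^2}\Big),\qquad \omega=\max\{1,\sigma^2\ell\},$$

$$\psi(\sigma,\ell)=\min\{1,\sigma\sqrt\ell\}\,\frac{\log^2(e\omega)}{\ell^2},\qquad r(\sigma,\eta,\epsilon)=\sigma\epsilon+\eta\,\psi(\sigma,\ell). \tag{3}$$

**Theorem 2.** *Fix $N,\Lambda,\alpha,\beta,\pi$, a bound $\sigma_0\ge1$, and $\kappa>\kappa_N$. There are $c,C,L_0>0$, depending only on these, such that the following hold for all $L\ge L_0$, $0<\sigma\le\sigma_0$ and $0\le\eta\le1$.*

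1. *Let $A\in\mathcal A_\Lambda$, let $G$ satisfy Assumption 1, and take $\tau=\kappa/\sqrt L$. With probability at least $1-e^{-2(\kappa-\kappa_N)^2}$, problem (2) has a solution, and every solution satisfies*
$$\operatorname{err}(A,B)\le C\,r(\sigma,\eta,L^{-1/2}).$$

2. *Suppose $\pi\le1/(2N(N-1))$. For every estimator there is a pair $(A,G)$ as in part 1 at which its error is at least $c\,r(\sigma,\eta,L^{-1/2})$ with probability at least $3/8$.*

3. *For every estimator there are $A\in\mathcal A_\Lambda$ and $G$ at which its error is at least $c\,\psi(\sigma,\log(e+L))$ with probability at least $3/8$, although $G\{e_i\}\ge1/(2N)$ for all $i$ and no pixel mixes more than two endmembers.*

The minimax error therefore has three regimes, with $\ell=\log(e+\eta^2L)$.

| Regime | Order of the minimax error |
|---|---|
| $\eta\le L^{-1/2}$ | $\sigma/\sqrt L$ |
| $\eta>L^{-1/2}$ and $\sigma^2\ell\le1$ | $\sigma\eta/\ell^{3/2}$ |
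| $\eta>L^{-1/2}$ and $\sigma^2\ell>1$ | $\eta\log^2(e\sigma^2\ell)/\ell^2$ |

Let us draw three conclusions. First, the dominance condition is the same as in the noiseless theory. When $\eta=0$, the endmembers are estimated at the order attainable for a single Gaussian mean, although $G$ is infinite-dimensional and there need be no pure pixel.

Second, heavily mixed pixels have a cost that the noiseless theory cannot see. Adding them never harms noiseless identifiability. In noise, the rate $\sigma/\sqrt L$ survives exactly when their number is $O(\sqrt L)$.

Third, the pure-pixel assumption is the most favorable case of the noiseless condition in [2], but part 3 shows that it does not give the parametric rate in noise. A pure pixel marks the end of a segment, and nearby pixels on that segment can hide the end. Two-endmember pixels mark lines, and an endmember is where the lines meet.

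## 4. Proof of the Main Results

We deduce Theorem 2 from two more general statements. Fix a family $\mathcal F$ of nonempty proper subsets of $\{1,\dots,N\}$, numbers $\beta,\pi\in(0,1]$, and a compact convex set $\mathcal K\subseteq T_e$.

Call $s\in T_e$ *informative* if its support belongs to $\mathcal F$ and its nonzero entries are at least $\beta$. Call it *masking* if its support strictly contains a member of $\mathcal F$. Let $o_m=(\mathbf 1-e_m)/(N-1)$ be the centroid of the facet $\{s_m=0\}$.

**Assumption 2.**

- (a) $T_e$ is the unique MVES of $\mathcal K$, and for each $m$ the set $\mathcal K$ contains a neighborhood of $o_m$ within the facet $\{s_m=0\}$.
- (b) For every affine function $g$ and every $v\in\mathcal K$, we have $G\{s\text{ informative},\ g(s)\le g(v)\}\ge\pi$.
- (c) The masking abundances have probability at most $\eta$.

By Klee's theorem [16], the first half of (a) already forces $o_m\in\mathcal K$, so the second half is a nondegeneracy condition. Every polytope in Fact 1 satisfies (a), because $\|o_m\|=1/\sqrt{N-1}<\gamma$. If $\mathcal F$ consists of all sets of size $k$, the masking pixels are those with more than $k$ endmembers.

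**Theorem 3.** *Fix $N,\Lambda,\sigma_0,\mathcal F,\mathcal K,\beta,\pi,\kappa$. There are $\epsilon_0,C>0$ such that the following holds for all $0<\sigma\le\sigma_0$, $0\le\eta\le1$ and $0<\epsilon\le\epsilon_0$. Let $A\in\mathcal A_\Lambda$, let Assumption 2 hold, and let $H$ be a probability measure on $T_B$. If*

$$\operatorname{vol}(T_B)\le\operatorname{vol}(T_A),\qquad\Delta(\mu*\Phi_\sigma,H*\Phi_\sigma)\le2\kappa\epsilon, \tag{4}$$

*then $\operatorname{err}(A,B)\le C\,r(\sigma,\eta,\epsilon)$.*

The matching lower bound holds around every scene.

**Theorem 4.** *Let $G_0$ be any distribution on $T_e$, and let $0<\sigma\le\sigma_0$, $0\le\eta\le1$ and $L\ge\sigma_0^2$. For every estimator there are $A\in\mathcal A_\Lambda$ and a distribution $G\ge(1-\eta/4)G_0$ at which its error is at least $c\,r(\sigma,\eta,L^{-1/2})$ with probability at least $3/8$. Here $c>0$ depends only on $\Lambda$ and $\sigma_0$.*

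Below, $c$ and $C$ denote positive constants depending only on the fixed parameters. They never depend on $\sigma,\eta,\epsilon,L$ or the integer $d$.

### 4.1. Consistency

**Lemma 1.** *Let $\mu_k\to\mu$ weakly, where $\operatorname{supp}\mu$ has affine dimension $N-1$. Let $H_k$ be probability measures on simplices $T_{B_k}$ of bounded volume. Suppose $\sigma_k\le\sigma_0$ and $\Delta(\mu_k*\Phi_{\sigma_k},H_k*\Phi_{\sigma_k})\to0$. Then $(B_k)$ is bounded, and every limit point $B$ satisfies $\operatorname{supp}\mu\subseteq T_B$.*

*Proof.* The sets defining $\Delta$ form a translation-invariant family, so further convolution cannot increase $\Delta$. We may therefore assume $\sigma_k=\sigma_0$.

Half-spaces belong to the family. Hence each one-dimensional projection of $H_k*\Phi_{\sigma_0}$ converges weakly to that of $\mu*\Phi_{\sigma_0}$. Dividing characteristic functions by the Gaussian one gives $H_k\to\mu$ weakly.

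Consequently, every open ball about a point of $\operatorname{supp}\mu$ meets $T_{B_k}$ for large $k$. Applying this to $N$ affinely independent points shows that $T_{B_k}$ eventually contains a fixed ball. Convex sets of bounded volume that contain a fixed ball are uniformly bounded. Both conclusions follow. ∎

*Proof of Theorem 1.* Let $v_*$ be the volume of an MVES of $\operatorname{supp}\mu$. By Fact 2, the event $\Delta(\hat P,\mu*\Phi_\sigma)\le\tau$ has probability tending to one. On this event, every such MVES is feasible in (2), with $H=\mu$. Moreover, every feasible pair satisfies $\Delta(\mu*\Phi_\sigma,H*\Phi_\sigma)\le2\tau$.

By Lemma 1, as $\tau\to0$ all feasible simplices of volume at most $v_*$ approach the set of MVESs uniformly. In particular, they are bounded. The corresponding pairs $(B,H)$ form a compact set, since weak convergence of $H$ implies convergence of $H*\Phi_\sigma$ in total variation. The minimum is therefore attained. ∎

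### 4.2. A weight concentrated at a facet

Put $b=4\sqrt N\Lambda$, $\lambda=b\sigma$ and $\lambda_0=b\sigma_0\ge1$. For an integer $d\ge1$, let $U_{d-1}$ be the Chebyshev polynomial of the second kind, and define

$$p(t)=\frac{U_{d-1}(\sqrt{1-t})^2}{d^2},\qquad h=\min\{1,4\lambda\sqrt d\},\qquad K(t)=p(t/h)^2e^{-t^2/\lambda^2}.$$

The function $p$ is a polynomial of degree $d-1$. Since $U_{d-1}$ has leading coefficient $2^{d-1}$ and all its roots in $[-1,1]$,

$$|p(\zeta)|\le[16(1+|\zeta|)]^{d-1}\qquad(\zeta\in\mathbb C). \tag{5}$$

**Lemma 2.** *We have $K\ge0$ on $\mathbb R$ and $K(0)=1$. On $[0,1]$, we have $K(t)\le1$ and $tK(t)\le h/d^2$.*

*Proof.* The identity $p(\sin^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$ gives $p(0)=1$. It also gives $0\le p(t)\le1$ and $tp(t)\le d^{-2}$ on $[0,1]$. This settles the range $0\le t\le h$.

If $h<t\le1$, then $h=4\lambda\sqrt d$. Put $y=t/h>1$. By (5) and $\log(32y)\le4y^2$,

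$$K(t)\le(32y)^{2d}e^{-16dy^2}\le e^{-8dy^2}.$$

Hence $K(t)\le1$ and $tK(t)\le he^{-7d}\le h/d^2$. ∎

Next we bound the cost of seeing this weight through the noise. Fix an index $m$. Define affine coordinates $z=z(x)\in\mathbb R^{N-1}$ by $z_1=s_m(x)/\lambda$, with $z_2,\dots,z_{N-1}$ equal to any $N-2$ of the other barycentric coordinates divided by $\lambda_0$.

**Lemma 3.** *Let $R$ be a polynomial, and let*

$$F(z)=R(z)\,p(\lambda z_1/h)^2\,e^{-\sum_jz_j^2}.$$

*For all probability measures $\mu$ and $H$,*

$$\Big|\int F(z(x))\,d(\mu-H)\Big|\le C_R\,\Gamma\,\Delta(\mu*\Phi_\sigma,H*\Phi_\sigma),\qquad\Gamma=[C_1(1+\sigma^2d)]^{d-1}.$$

*Here $C_1\ge1$ depends only on $b$. The constant $C_R$ depends only on $N$ and on bounds for the degree and coefficients of $R$.*

*Proof.* In the coordinates $z$, the noise $\sigma w$ becomes a Gaussian vector $\tilde w$ with $\|\tilde w\|\le\|w\|/4$. Following [17], add imaginary noise and put

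$$\tilde F(z)=\mathbb E\,F(z+\mathrm i\tilde w).$$

The Fourier transform of $F$ is a polynomial times $e^{-\|\xi\|^2/4}$. The covariance $\Sigma$ of $\tilde w$ is at most $I/16$. By Fubini's theorem, $\tilde F$ has Fourier transform $\hat F(\xi)e^{\xi^T\Sigma\xi/2}$. So $\tilde F$ is a Schwartz function, and $\mathbb E\tilde F(z+\tilde w)=F(z)$.

Let $\partial=\partial_1\cdots\partial_{N-1}$. Then

$$\tilde F(z)=(-1)^{N-1}\int\mathbb 1\{z\le t\}\,\partial\tilde F(t)\,dt.$$

Each orthant $\{z(x)\le t\}$ is one of the sets defining $\Delta$. Therefore

$$\Big|\int F\,d(\mu-H)\Big|=\Big|\int\tilde F\,d(\mu*\Phi_\sigma-H*\Phi_\sigma)\Big|\le\|\partial\tilde F\|_{L^1}\,\Delta(\mu*\Phi_\sigma,H*\Phi_\sigma).$$

It remains to bound the $L^1$ norm. Let $\zeta$ lie in the closed unit polydisc about $z+\mathrm i\tilde w$. Then

$$\big|e^{-\sum_j\zeta_j^2}\big|\le e^{2N}e^{-\|z\|^2/2+\|w\|^2/8},\qquad|R(\zeta)|\le C_Re^{\|\zeta\|^2/32}.$$

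By (5),

$$|p(\lambda\zeta_1/h)|^2\le\big[16(1+\lambda\sqrt d/h)\big]^{2(d-1)}\big(1+\|\zeta\|/\sqrt d\big)^{2(d-1)}.$$

Here $\lambda\sqrt d/h=\max\{\lambda\sqrt d,1/4\}$. The last factor is at most

$$e^{2\sqrt{d-1}\,\|\zeta\|}\le e^{32(d-1)+\|\zeta\|^2/32}.$$

Thus $|p(\lambda\zeta_1/h)|^2\le\Gamma e^{\|\zeta\|^2/32}$ for a suitable $C_1$. Since $\|\zeta\|^2\le3(\|z\|^2+\|w\|^2/16+N)$, we obtain, after enlarging $C_R$,

$$|F(\zeta)|\le C_R\,\Gamma\,e^{-\|z\|^2/4+\|w\|^2/4}.$$

Cauchy's estimate gives the same bound for $|\partial F(z+\mathrm i\tilde w)|$. Taking the expectation over $w$ and integrating over $z$ completes the proof. ∎

### 4.3. Proof of Theorem 3

**Step 1: localization.** We first show that (4) forces $\operatorname{err}(A,B)\to0$ as $\epsilon\to0$, uniformly over all admissible $A,G,\sigma,\eta$.

Otherwise, take a sequence of counterexamples with $A_k\to A$ and $G_k\to G$ weakly. By (b) and the portmanteau theorem, every closed half-space meeting $\mathcal K$ has $G$-mass at least $\pi$. Hence $\mathcal K\subseteq\operatorname{conv}(\operatorname{supp}G)$. This set has full affine dimension, because it contains all the $o_m$.

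By Lemma 1, a subsequence of $B_k$ converges to some $B$ with $A\mathcal K\subseteq T_B$ and $\operatorname{vol}(T_B)\le\operatorname{vol}(T_A)$. By (a) and affine invariance, $T_B=T_A$, a contradiction.

Now order the columns of $B$ to match those of $A$. Let $q_m$ be the barycentric coordinates with respect to $B$, and define the matrix $E$ by $(I+E)_{mj}=q_m(a_j)$. Then

$$q_m(x)=s_m(x)+\sum_jE_{mj}s_j(x),\qquad\mathbf 1^TE=0,\qquad A-B=BE.$$

Put $\delta=\max_{m,j}|E_{mj}|$. By reducing $\epsilon_0$ we can make $\delta$ as small as we wish. In particular,

$$\operatorname{err}(A,B)\le C\delta,\qquad\det(I+E)=\frac{\operatorname{vol}(T_A)}{\operatorname{vol}(T_B)}\ge1. \tag{6}$$

We may assume $\delta>0$. Write $r=r(\sigma,\eta,\epsilon)$ and $\psi=\psi(\sigma,\ell)$.

**Step 2: choice of the degree.** Take $d=\lceil c_1\ell/\log(e\omega)\rceil$, with $0<c_1\le1$. Then $d\le2\ell$, and

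$$\log\Gamma\le(d-1)\log(3C_1\omega)\le c_1\ell\,\big(1+\log(3C_1)\big).$$

Fix $c_1$ so that $\Gamma\le e^{\ell/4}$. We claim that

$$h/d^2\le C\psi,\qquad\Gamma\epsilon\le C\sqrt\epsilon,\qquad\sigma\Gamma\epsilon\le Cr. \tag{7}$$

The first bound follows from $h\le C\min\{1,\sigma\sqrt\ell\}$. The second follows from $e^\ell\le e+\epsilon^{-2}$.

The third is immediate if $\eta\le\epsilon$, since then $\ell\le2$. If $\eta>\epsilon$, then $\epsilon\le2\eta e^{-\ell/2}$. Using $\psi\ge\sigma/(\sigma_0\ell^2)$, we get

$$\sigma\Gamma\epsilon\le2\sigma\eta e^{-\ell/4}\le C\eta\psi.$$

**Step 3: the facets of $T_B$ cannot cut deeply into $A\mathcal K$.** We prove that for every fixed $\rho\in(0,1)$ there are $C_\rho$ and $\epsilon_0$ such that

$$\sum_jE_{mj}v_j\ge-4\rho\delta-C_\rho r\qquad\text{for all }m\text{ and all }v\in\mathcal K\text{ with }v_m=0. \tag{8}$$

Constants in this step may depend on $\rho$. Fix $m$ and $v$, and put $g(s)=\delta^{-1}\sum_jE_{mj}s_j$. Then $|g|\le1$ on $T_e$. Apply (b) to $g+ts_m$ and let $t\to\infty$. This gives

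$$G\{s\text{ informative},\ s_m=0,\ g(s)\le g(v)\}\ge\pi. \tag{9}$$

Using the coordinates $z$ of Lemma 3, define

$$u(s)=\sum_{S\in\mathcal F,\ m\notin S}\ \prod_{i\in S}s_i^2,\qquad W=u(s)\,(2-g(s))^{2J}\,K(s_m)\,e^{-\sum_{j\ge2}z_j^2},$$

where the integer $J$ is chosen below. We regard $W$ as a function of $s$ or of $x$, as convenient. It is nonnegative everywhere. On $T_e$ we have $u\le2^N$, and the last factor lies in $[e^{-1},1]$.

Put $c_0=\pi\beta^{2N}/e$ and $Z=\int W\,dG$. By (9),

$$Z\ge c_0(2-g(v))^{2J}\ge c_0.$$

The set $\{g>g(v)+\rho\}$ contributes at most $2^Nc_0^{-1}(1-\rho/3)^{2J}Z$ to this integral. Fix $J$, depending only on $\rho,\pi,\beta,N$, so that this is at most $\rho Z$. Since $g-g(v)\le2$,

$$\int gW\,dG\le Z\,(g(v)+3\rho). \tag{10}$$

Now observe that $s_mu(s)\ne0$ only if the support of $s$ contains both $m$ and a member of $\mathcal F$ that omits $m$. Such an $s$ is masking. By (c), Lemma 2 and (7),

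$$\int s_mW\,dG\le C\eta h/d^2\le Cr. \tag{11}$$

Both $gW$ and $(s_m/\lambda)W=z_1W$ have the form required in Lemma 3. Their polynomials $R$ have bounded degree and coefficients, because every $s_j$ is an affine function of $z$ with coefficients bounded by $\lambda_0$.

Finally, $q_m=s_m+\delta g$ is nonnegative on $T_B$, which carries $H$. Lemma 3, (4), (10) and (11) yield

$$\begin{aligned}0\le\int q_mW\,dH&\le\int(s_m+\delta g)W\,dG+C\Gamma\epsilon(\sigma+\delta)\\&\le Cr+\delta Z(g(v)+3\rho)+C\Gamma\epsilon(\sigma+\delta).\end{aligned}$$

Divide by $Z\ge c_0$ and apply (7):

$$\delta g(v)\ge-3\rho\delta-C\sqrt\epsilon\,\delta-Cr.$$

For small enough $\epsilon_0$, this is (8).

**Step 4: the volume constraint closes the argument.** By (a), there is $\theta>0$ such that $o_m\pm\theta(e_j-o_m)\in\mathcal K$ for all $j\ne m$. Put

$$\bar E_m=\frac1{N-1}\sum_{j\ne m}E_{mj},\qquad\chi=4\rho\delta+C_\rho r.$$

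Applying (8) at these points gives

$$\theta\,|E_{mj}-\bar E_m|\le\bar E_m+\chi\qquad(j\ne m). \tag{12}$$

In particular, $\bar E_m\ge-\chi$.

Since $\mathbf 1^TE=0$, we have $\operatorname{tr}E=-(N-1)\sum_m\bar E_m$. For $\delta\le1$, (6) gives

$$1\le\det(I+E)\le1+\operatorname{tr}E+C_N\delta^2.$$

Hence $\sum_m\bar E_m\le C_N\delta^2$, and so $|\bar E_m|\le N\chi+C_N\delta^2$ for every $m$.

Now (12) bounds the off-diagonal entries of $E$, and the zero column sums bound the diagonal entries. We obtain

$$\delta\le C_*(4\rho\delta+C_\rho r+\delta^2),$$

where $C_*\ge1$ depends only on $N$ and $\theta$. Choose $\rho=1/(16C_*)$. Then choose $\epsilon_0$ so that (8) holds and $\delta\le1/(4C_*)$. It follows that $\delta\le2C_*C_\rho r$, and (6) completes the proof. ∎

### 4.4. Proof of Theorem 4

We use the standard two-point argument. Suppose two models have Kullback–Leibler divergence at most $1/(8L)$ per pixel. By Pinsker's inequality, their $L$-pixel laws are within total variation $1/4$. Under one of the models, any estimator then errs by at least half the distance between their endmember matrices with probability at least $3/8$.

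The next lemma adapts the moment-matching constructions of [12, 18]. Here $\ell=\log(e+\eta^2L)$.

**Lemma 4.** *Let $0<\eta\le1$. There are a number $t_0$ with $c\eta\psi(\sigma,\ell)\le t_0\le1/16$ and probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[-t_0,1]$ with the following properties.*

- *$\nu_0\{0\}\ge1-\eta/4$ and $\nu_1\{-t_0\}\ge1-\eta/4$.*
- *If $\|v\|\le2\Lambda$, the law of $tv+\sigma w$ with $t\sim\nu_1$ has divergence at most $1/(8L)$ from its law with $t\sim\nu_0$.*

*Proof.* In this proof, put

$$h=\frac{\min\{1,\sigma\sqrt\ell\}}{2\Lambda},\qquad d=\Big\lceil\frac{16\ell}{\log(e\omega)}\Big\rceil,\qquad t_0=\frac{\eta h}{8d^2}.$$

Since $\log(e\omega)\le C\ell$, we have $d\le C\ell/\log(e\omega)$. This gives the stated bounds on $t_0$.

Consider the functional $f\mapsto f(-t_0)-f(0)$ on polynomials of degree at most $d$, with the supremum norm on $[0,h]$. Markov's inequality $\|f'\|_\infty\le(2d^2/h)\|f\|_\infty$ and Taylor's formula bound its norm by

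$$e^{2d^2t_0/h}-1\le\eta/2.$$

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\varsigma_+-\varsigma_-$ on $[0,h]$ of total variation at most $\eta/2$. Taking $f=1$ shows that $\varsigma_+$ and $\varsigma_-$ have the same mass $a\le\eta/4$. With $\delta_t$ denoting a unit point mass, set

$$\nu_0=\frac{\delta_0+\varsigma_+}{1+a},\qquad\nu_1=\frac{\delta_{-t_0}+\varsigma_-}{1+a}.$$

These measures have the required atoms, and their first $d$ moments agree. For $j>d$, their $j$th moments differ by at most $t_0^j+\eta h^j/2\le\eta h^j$.

Only the component along $v$ matters for the divergence. Scale it to have unit noise variance, and let $f_0,f_1$ be its two densities. Let $\phi$ be the standard normal density. The atom at zero gives $f_0\ge\phi/2$. Expanding in Hermite polynomials, we bound the divergence by

$$\int\frac{(f_1-f_0)^2}{f_0}\le2\int\frac{(f_1-f_0)^2}{\phi}\le2\eta^2\sum_{j>d}\frac{\xi^j}{j!},\qquad\xi=\Big(\frac{2\Lambda h}{\sigma}\Big)^2=\frac\ell\omega.$$

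Since $\log y\le\sqrt y$,

$$\frac{e\xi}{d}\le\frac{e\log(e\omega)}{16\,\omega}\le\frac12(e\omega)^{-1/2}.$$

Using $j!\ge(j/e)^j$, the sum is at most $(e\omega)^{-d/2}\le e^{-8\ell}$. As $\eta^2L\le e^\ell$, the divergence is at most $2e^{-7\ell}/L<1/(8L)$. ∎

To prove Theorem 4, fix $A_0\in\mathcal A_{\Lambda/2}$, and let $\bar a$ be the mean of its columns. We obtain the two terms of $r$ separately.

*The term $\sigma/\sqrt L$.* Keep $G_0$, and translate all endmembers by a vector of length $\sigma/(2\sqrt L)$. The translated matrix lies in $\mathcal A_\Lambda$. By convexity, the divergence per pixel is at most $1/(8L)$. The distance between the two matrices is at least the displacement of their column means, which is $\sigma/(2\sqrt L)$.

*The term $\eta\psi$.* Assume $\eta>0$. Draw $s\sim G_0$ and, independently, $t\sim\nu_i$, where $i\in\{0,1\}$. Let

$$x=\bar a+(1-t)(A_0s-\bar a)+\sigma w.$$

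For $i=0$, this is model (1) with endmembers $A_0$. For $i=1$, it is model (1) with the matrix $A_1\in\mathcal A_\Lambda$ obtained by dilating $A_0$ about $\bar a$ by the factor $1+t_0$.

In both cases, with probability at least $1-\eta/4$ the variable $t$ sits at its left endpoint, and the abundance is then exactly $s$. So both abundance distributions dominate $(1-\eta/4)G_0$.

Revealing $s$ can only increase the divergence. Conditionally on $s$, Lemma 4 applies with $v=\bar a-A_0s$.

Finally, let $\varrho\ge1/(2\Lambda)$ be the largest distance from $\bar a$ to a column of $A_0$. Some column of $A_1$ is at distance $(1+t_0)\varrho$ from $\bar a$. Hence $\operatorname{err}(A_0,A_1)\ge t_0\varrho\ge c\eta\psi$.

The larger of the two terms is at least $r/2$, which proves the theorem. ∎

### 4.5. Proof of Theorem 2

*Part 1.* Let $\mathcal F$ consist of all pairs, and let $\mathcal K=\mathcal K_\alpha$. Fact 1 gives (a), and (c) is the second part of Assumption 1.

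For (b), the minimum of an affine function $g$ on $\mathcal K_\alpha$ is attained at some $\alpha e_i+(1-\alpha)e_j$. Since $\alpha>1/2$, minimality forces $g(e_i)\le g(e_j)$. So $g$ is at most this minimum at every $te_i+(1-t)e_j$ with $\alpha\le t\le1-\beta$. These points are informative and have probability at least $\pi$.

On the event in Fact 2, the pair $(A,\mu)$ is feasible in (2). Every feasible pair of no larger volume satisfies (4) with $\epsilon=L^{-1/2}$, so Theorem 3 applies. A minimizer exists by the compactness argument used for Theorem 1.

*Part 2.* Apply Theorem 4 with $G_0$ uniform on the $N(N-1)$ points $\alpha e_i+(1-\alpha)e_j$. Every distribution $G\ge(1-\eta/4)G_0$ satisfies Assumption 1.

*Part 3.* Apply Lemma 4 with $\eta=1$, and let $a_1,\dots,a_N$ be the columns of $A_0\in\mathcal A_{\Lambda/2}$. Choose an index $j$ uniformly. The noiseless pixel is $a_j$ if $j\ne1$, and $a_1+t(a_2-a_1)$ if $j=1$.

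For $t\sim\nu_0$ the endmember matrix is $A_0$. For $t\sim\nu_1$ it is $A_0$ with $a_1$ replaced by $a_1-t_0(a_2-a_1)$, and this matrix lies in $\mathcal A_\Lambda$.

In both models, each endmember has pure pixels with probability at least $3/(4N)$, and no pixel mixes more than two endmembers. The column means differ by at least $t_0/(N\Lambda)$. Revealing $j$ and applying Lemma 4 bounds the divergence, and the two-point argument finishes the proof. ∎

## 5. A Spectral Estimator for Two-Mixture Scenes

Problem (2), like the original MVES problem, is a global optimization problem. When $\eta=0$ and the mixing ratios are varied enough, linear algebra also gives the rate $L^{-1/2}$. The method combines the vanishing polynomials of [13] with simultaneous diagonalization [19]. Its guarantee is for each fixed scene and is not uniform.

**Proposition 1.** *Fix $A$, $G$ and $\sigma$. Suppose every pixel mixes at most two endmembers, and $\operatorname{supp}G$ has at least four points on each edge of $T_e$. There is a randomized estimator with error $O_{\mathbb P}(L^{-1/2})$ that uses $LN^{O(1)}$ arithmetic operations and a fixed number of matrix decompositions of size $N^{O(1)}$.*

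*Proof.* Append a coordinate equal to $1$ to each point, and write $\bar a_i=(a_i,1)$. The coordinates $s_i$ become the linear forms dual to the basis $\bar a_1,\dots,\bar a_N$. Sample averages of Hermite polynomials estimate the moments of $\mu$ up to order six with error $O_{\mathbb P}(L^{-1/2})$.

Suppose first that these moments are exact. The kernel of the form $f\mapsto\int f^2d\mu$ on homogeneous cubics consists of the cubics vanishing on $\operatorname{supp}\mu$. A cubic vanishing at four points of an edge vanishes on that edge. So the kernel is spanned by the products $s_is_js_k$ with distinct indices.

The first derivatives of these cubics span the quadratic forms $s_is_j$ with $i\ne j$. Viewed as symmetric matrices, these forms have orthogonal complement $\operatorname{span}\{\bar a_i\bar a_i^T\}$.

Project two independent Gaussian symmetric matrices onto this complement, obtaining $M_1$ and $M_2$. Almost surely, $M_1M_2^{-1}$ has distinct eigenvalues and eigenvectors $\bar a_1,\dots,\bar a_N$. Their last coordinates fix the scaling.

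With estimated moments, compute each subspace from singular vectors, using its known dimension. Each subspace is separated by a positive spectral gap, and the final eigenvalues are simple. The output is thus a smooth function of the moments near their true values, which gives the stated error. ∎

## 6. Conclusions and Discussions

For a fixed number of endmembers in white Gaussian noise, criterion (2) is consistent whenever the noiseless criterion identifies the endmembers from the abundance support. Under the two-mixture assumption, with bounded noise level, it is minimax optimal up to constants. Its accuracy is governed by the fraction of pixels that mix more than two endmembers.

Theorem 3 is deterministic, so the upper bound carries over to three related settings.

**Deterministic abundances.** Fact 2 also holds for independent pixels that are not identically distributed, with $\mu$ replaced by the average law. The upper bound therefore applies to fixed abundances, as in [2], with $G$ their empirical distribution.

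**Outliers.** Replacing a fraction $\xi$ of the pixels arbitrarily changes $\hat P$ by at most $\xi$ in $\Delta$. Take $\kappa\ge1$, $\epsilon=L^{-1/2}+\xi$ and $\tau=\kappa\epsilon$. The error is then at most $Cr(\sigma,\eta,\epsilon)$, provided $\epsilon\le\epsilon_0$.

**More bands and unknown variance.** Suppose there is a fixed number $M\ge N$ of bands. Fit an affine set of dimension $N-1$ to half of the pixels by principal components. Their sample covariance differs from the noiseless one plus $\sigma^2I$ by $O_{\mathbb P}(\sigma/\sqrt L)$, and (b) provides a spectral gap. So projection onto the fitted set moves each endmember by $O_{\mathbb P}(\sigma/\sqrt L)$. The projected second half follows (1), and its residuals estimate $\sigma$ with relative error $O_{\mathbb P}(L^{-1/2})$. Using this estimate changes $H*\Phi_\sigma$ by $O_{\mathbb P}(L^{-1/2})$ in total variation, which a larger $\kappa$ absorbs.

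Our constants depend on $N$ and are not explicit. The sharp dependence on $N$, the regime $\sigma\to\infty$, and an efficient algorithm attaining (3) for all $\eta$ are not settled here.
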